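# How Many Tasks Survive an Eigengap?

Claude

*Autonomous unpublished manuscript*

## Abstract

A whitened two-view self-supervised learning (SSL) objective of rank $r$ selects the top $r$ eigenfunctions of the two-view operator, provided that $\lambda_r>\lambda_{r+1}$. We ask how large this eigengap can be when many independent downstream tasks survive, and find a sharp threshold at $\lambda_{r+1}=\lambda_r^2$. If $\lambda_{r+1}$ may be as large as $\lambda_r^2$, then $k$ independent binary tasks can survive at rank $k$. If it is smaller by any fixed amount, then every data distribution and every augmentation scheme needs rank $e^{\Omega(k)}$. For $p$-wise independent tasks with $p$ even, the required rank is of order $k^{p/2}$, the size of the smallest sample space that can carry them. We also describe the representation below the threshold: it collapses, in every direction, onto polynomially many hidden classes, and a task survives only to the extent that these classes predict it. At the threshold, exponentially many classes can be necessary. The proofs alternate a tensor square with power iteration and assume no symmetry or product structure.

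## 1 Introduction

Same-instance SSL learns features on which two random views of an instance agree. Luthra et al. (2026a) describe which downstream tasks these features retain. They show that a whitened population objective selects the leading eigenspace of a two-view operator, assuming a gap after the last selected eigenvalue. They also show that several well-recovered tasks arrange their class centroids near the vertices of a hyperrectangle.

These two statements suggest an ideal design. An augmentation would keep $k$ independent attributes stable and make every other function of the view unstable. The objective would then find the attributes at a rank near $k$, with a wide eigengap protecting the solution against perturbations. Perturbing the attributes independently falls short of this ideal: if each has eigenvalue $\lambda$, their pairwise products have eigenvalue $\lambda^2$. But a designer could correlate the perturbations, let them depend on the instance, accept partial recovery, or spend polynomially more dimensions. This raises the question:

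> ***How wide can the eigengap be when many independent tasks survive, and what rank does a wider gap cost?***

We make three contributions. **(i)** We prove a *square law*: pushing $\lambda_{r+1}$ below $\lambda_r^2$ by any fixed amount raises the required rank from linear to exponential in the number of tasks. This remains true if a small multiple of $k^2$ eigenvalues is allowed inside the gap. **(ii)** We show that below the threshold the representation is close, in operator norm, to a function of a hidden label with polynomially many values. **(iii)** We give examples showing that the threshold, the order of growth of the rank, the $k^2$ allowance, and the polynomial form of the class bound cannot be improved.

### 1.1 Related Work

**Spectral accounts of SSL.** The link between two-view objectives and leading eigenfunctions is developed by HaoChen et al. (2021) and Johnson et al. (2023). Luthra et al. (2026a,b) study task-level geometry, including the near-orthogonality of independent tasks. We use their notion of recoverability and ask which spectra are compatible with that geometry. Products of leading eigenfunctions are known to take up embedding dimensions in manifold learning (Dsilva et al., 2018). In a general two-view model, however, such products need not be eigenfunctions.

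**Eigengaps and clusters.** Write $\ell_1\le\ell_2\le\cdots$ for the normalized Laplacian eigenvalues of a graph. Lee, Oveis Gharan and Trevisan (2012, Thm. 4.10) obtain nearly $n$ disjointly supported functions of energy $O(\ell_n)$ from an eigenvalue ratio of order $\log^2n$. Oveis Gharan and Trevisan (2014, Cor. 1.8) partition a graph into $n$ expanders when $\ell_{n+1}\gtrsim n^2\sqrt{\ell_n}$. Peng, Sun and Zanetti (2015) and Macgregor and Sun (2022) approximate eigenvectors by cluster indicators, assuming that a good partition exists. Kwok et al. (2013) approximate a single low-energy function by a step function, and Kun (2016) characterizes graph sequences that are asymptotically unions of expanders. Our hypothesis involves only two eigenvalues, does not strengthen with the rank, and has an exact threshold. It allows Laplacian ratios arbitrarily close to one. Our conclusion differs accordingly: the hidden classes are polynomially many, and we make no claim about their conductance.

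**Techniques.** Normalized tensor powers and the passage from low rank to global correlation are standard in algorithms for Unique Games (Arora et al., 2008; Barak, Raghavendra and Steurer, 2011). Lemma A.1 below is of this kind. Partition refinement by energy increment follows Frieze and Kannan (1999). To our knowledge, the new ingredient is the iteration in Section 4, which makes the constant losses of these steps harmless.

## 2 Problem Setup

### 2.1 Two-View Model and Selected Subspace

We use the model of Luthra et al. (2026a), on standard Borel spaces. A latent instance $C$ generates a sample, from which two conditionally i.i.d. views $X^{(1)},X^{(2)}$ are drawn. A single view $X$ has law $P_X$. The two-view operator
$$(Tf)(x)=\mathbb E[f(X^{(2)})\mid X^{(1)}=x]$$
is a self-adjoint, positive semidefinite Markov operator on $L^2(P_X)$. As in that work, we assume that it has an orthonormal eigenbasis $(\psi_j)$ on mean-zero functions, with eigenvalues $1\ge\lambda_1\ge\lambda_2\ge\cdots\ge0$. In finite dimension we pad the eigenvalues with zeros.

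The whitening objective (Ermolov et al., 2021) maximizes $\mathbb E\langle F(X^{(1)}),F(X^{(2)})\rangle$ over centered $F:\mathcal X\to\mathbb R^r$ with identity covariance. If $\lambda_r>\lambda_{r+1}$, its optimum is $F=(\psi_1,\dots,\psi_r)$ up to an orthogonal map. We fix this $F$ throughout.

### 2.2 Tasks and Recoverability

A task is a balanced label $Y_t=y_t(C)\in\{\pm1\}$ with posterior score $\eta_t(x)=\mathbb E[Y_t\mid X=x]$. Its recoverability at rank $r$ is
$$B_r^{(t)}=\sum_{j\le r}\langle\eta_t,\psi_j\rangle^2=\big|\mathbb E[Y_tF(X)]\big|^2 .$$
Tasks are *$p$-wise independent* if any $p$ of them are independent. This concerns only the labels, and places no restriction on how views are generated.

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $L^2(P_X)$ norms. A *field* is a square-integrable map from $\mathcal X$ to a finite-dimensional Euclidean space. Operators act on fields coordinatewise. We let $\Pi$ denote the orthogonal projection onto $\operatorname{span}\{1,\psi_1,\dots,\psi_r\}$.

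## 3 The Square Law and Its Consequences

### 3.1 The Rank Required by Independent Tasks

**Theorem 3.1 (Square law).** *For all $b,\varepsilon\in(0,1]$ there is $c=c(b,\varepsilon)\in(0,1)$ with the following property. Let $p\ge2$ be even, and let $Y_1,\dots,Y_k$ be $p$-wise independent tasks with $\frac1k\sum_tB_r^{(t)}\ge b$. Suppose that*
$$\lambda_{r+s+1}\le\lambda_r^2-\varepsilon\qquad\text{for some integer }0\le s\le(ck)^2 .$$
*Then*
$$r+1\ \ge\ (ck/p)^{p/2}.$$
*If the tasks are independent, then $r+1\ge\exp\lfloor ck/(2e)\rfloor$. For $s=0$ one may take $c=\min\{b,\varepsilon/16\}^{42}$.*

For fixed even $p$, the smallest probability space carrying $k$ signs that are $p$-wise independent has $\Theta(k^{p/2})$ points (Alon, Babai and Itai, 1986). Below the threshold, SSL therefore needs as many dimensions, up to a constant factor, as a one-hot encoding of that space.

The theorem also constrains models with no eigengap. If $k$ independent tasks survive at a subexponential rank $r$, then the next $\Omega(k^2)$ eigenvalues all exceed $\lambda_r^2-\varepsilon$. Since recoverability increases with rank, the same holds at every larger subexponential rank.

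### 3.2 A Linear-to-Exponential Transition

Fix $0\le\mu<\lambda<1$ and $0<b\le\lambda$. Let $R(k)$ be the least rank $r$ for which some two-view model has $\lambda_r\ge\lambda$, $\lambda_{r+1}\le\mu$, and $k$ independent tasks with every $B_r^{(t)}\ge b$.

**Corollary 3.2 (Sharp threshold).** *As $k\to\infty$,*
$$R(k)=\begin{cases}\Theta(k)&\text{if }\mu\ge\lambda^2,\\ e^{\Theta(k)}&\text{if }\mu<\lambda^2.\end{cases}$$

There is no intermediate regime. For example, with retained eigenvalues at least $0.8$ and $b\le0.8$, a cutoff of $0.64$ is attainable at rank $k$, while a cutoff of $0.63$ costs exponential rank.

### 3.3 Hidden Classes Below the Threshold

The next result applies to arbitrary tasks. A *hidden label* is a finitely valued random variable $Z$ computed from the view $X$, possibly using independent randomness.

**Theorem 3.3 (Collapse onto polynomially many classes).** *For all $\varepsilon,\delta\in(0,1]$ there is $K\le(2/(\varepsilon\delta))^{O(1)}$ with the following property. If $\lambda_{r+1}\le\lambda_r^2-\varepsilon$, then there is a hidden label $Z$ with at most $(r+1)^K$ values such that*
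$$\mathbb E\big[\operatorname{Cov}(F(X)\mid Z)\big]\preceq\delta^2I_r. \tag{1}$$
*Consequently, the recoverability $B_r$ of every task $Y$ satisfies*
$$\sqrt{B_r}\ \le\ \sqrt{\mathbb E\big[\mathbb E[Y\mid Z]^2\big]}+\delta .$$

Luthra et al. (2026a) observe that a whitened representation of high rank cannot collapse globally onto the two classes of a task. Theorem 3.3 shows that below the threshold it must collapse globally onto a finer system of classes. These classes depend only on the two-view distribution, and they serve all tasks at once.

**Remark 3.4 (Weak augmentations).** For eigenvalues near one, the threshold is a Laplacian ratio of two. Suppose that $\lambda_r>\lambda_{r+1}$ and $1-\lambda_{r+1}\ge(2+\gamma)(1-\lambda_r)$ for some $\gamma\in(0,1]$. Then the conclusions of Theorem 3.1 (with $s=0$) and Theorem 3.3 hold with $\varepsilon=\gamma/32$, however small $1-\lambda_r$ is.

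## 4 Why the Threshold Is a Square

Call $\langle G,TG\rangle$ the *stability* of a field $G$ with $\|G\|=1$. If $G$ has stability $\lambda_r$, its normalized tensor square $G\otimes G/|G|$ has stability at least $\lambda_r^2$. When $\lambda_{r+1}<\lambda_r^2$, part of the square must therefore lie in the selected subspace. This part may be small, so a second squaring gives no immediate information.

We repair this by applying a power of $T$, which restores the stability to nearly $\lambda_r$ at the cost of a constant factor in norm. We then track inner products between the values of the field at two *independent* views. Averaging by $T$ does not increase their $L^p$ norms, renormalizing multiplies them by a constant, and tensoring squares them. If they start small, they decay doubly exponentially despite the constant losses. But a field with substantial mass in a subspace of dimension $r+1$ must have inner products of order at least $r^{-1/2}$.

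We state the outcome with a weight, which is needed for Theorem 3.3. For $w>0$ with $\|w\|=1$, put $d\nu=w^2\,dP_X$ and define
$$\kappa_H(x,y)=\frac{\langle H(x),H(y)\rangle}{w(x)w(y)},\qquad N_q(H)=\|\kappa_H\|_{L^q(\nu\otimes\nu)} .$$

**Proposition 4.1 (Amplification).** *Let $\varepsilon\in(0,1]$ and $0<\beta\le\varepsilon/16$, and suppose that $\lambda_{r+s+1}\le\lambda_r^2-\varepsilon$. There are an integer $n\ge1$ and a constant $A\ge1$, with $A$ depending only on $\varepsilon$ and $\beta$, for which the following holds.*

*Let $w$ be a weight with $T^nw\le2w$, and let $H$ be a field with*
$$\|H\|\le1,\qquad |H|\le8w,\qquad\|\Pi H\|^2\ge\beta .$$
*Let $p\ge2$ be even, and assume that $s\,(AN_q(H))^q\le\beta^2$ for all even $q\in[4,p]$. Then*
$$(r+1)\,(AN_p(H))^p\ge\beta^2 .$$
*For $s=0$ one may take $A=\beta^{-20}$.*

## 5 Matching Examples

Three elementary models show where the results stop. In each, the sample is the instance $C$ itself.

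**Proposition 5.1 (Sharpness).** *Let $\lambda\in(0,1)$ and $k\ge3$.*

**(a) Independent flips.** *Let $C$ be uniform on $\{\pm1\}^k$, let $Y_t=C_t$, and let a view flip each coordinate independently with probability $(1-\sqrt\lambda)/2$. At $r=k$,*
$$B_r^{(t)}=\lambda_r=\lambda,\qquad\lambda_{r+1}=\lambda^2,\qquad\lambda_{r+\binom k2+1}=\lambda^3 .$$
*Any hidden label satisfying (1) has at least $e^{(1-\delta^2)r/2}$ values.*

**(b) Erasure.** *Let $C$ be uniform on a finite set $\Omega$, and let a view equal $C$ with probability $\lambda$ and an erasure symbol otherwise. At $r=|\Omega|-1$ we have $\lambda_r=\lambda$, $\lambda_{r+1}=0$, and $B_r=\lambda$ for every task.*

**(c) Random lists.** *Let $C$ be uniform on $\{1,\dots,N\}$, and fix $2\le d<N$. Let a view be $\{C\}$ with probability $1/2$, and otherwise a uniformly random $d$-element set containing $C$. At $r=N-1$ we have $\lambda_r\ge1/2$ and $\lambda_{r+1}=0$. If $\delta^2\le1/(32d)$, any hidden label satisfying (1) has $\Omega_d(r^{d/2})$ values.*

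Part (a) shows that both theorems fail at $\varepsilon=0$, and that $s$ cannot be allowed to reach $\binom k2$. Its Laplacian ratio is $1+\lambda$, so the constant two in Remark 3.4 is also sharp.

Part (b) matches the rank bounds. One may take $|\Omega|=2^k$ for independent tasks, and $|\Omega|\le(2k)^{p/2}$ for $p$-wise independent tasks with $p$ even (Alon, Babai and Itai, 1986).

Part (c) shows that $O(r)$ hidden classes do not suffice, and that the exponent $K$ must grow at least as fast as $\delta^{-2}$.

## 6 Discussion and Limitations

The comparison between $\lambda_{r+1}$ and $\lambda_r^2$ separates two kinds of representation. At or above the threshold, a representation can be factorial and spend one dimension per attribute. Below it, the representation is close to a table of polynomially many prototypes and supports only logarithmically many independent tasks. The covariance-regularized and prediction-based surrogates of Luthra et al. (2026a) select the same subspace, so the conclusions apply to their whitened optima as well.

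These are population results for unrestricted encoders. The constants are poor, so the bounds are not numerically informative for a few dozen attributes, and we have not determined their optimal dependence on $b$ and $\varepsilon$. Corollary 3.2 assumes $b\le\lambda$. For larger $b$ the lower bound still holds, but narrower gaps may already force exponential rank. Finally, Theorem 3.3 proves that the hidden label exists without giving an efficient procedure for finding it.

## References

- N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani, N. Vishnoi. Unique games on expanding constraint graphs are easy. *STOC*, 2008.
- B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
- C. Dsilva, R. Talmon, R. Coifman, I. Kevrekidis. Parsimonious representation of nonlinear dynamical systems through manifold learning: a chemotaxis case study. *Appl. Comput. Harmon. Anal.*, 2018.
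- A. Ermolov, A. Siarohin, E. Sangineto, N. Sebe. Whitening for self-supervised representation learning. *ICML*, 2021.
- A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- D. Johnson, A. El Hanchi, C. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023.
- G. Kun. On sofic approximations of Property (T) groups. arXiv:1606.04471, 2016.
- T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, L. Trevisan. Improved Cheeger's inequality. *STOC*, 2013. arXiv:1301.5584.
- J. R. Lee, S. Oveis Gharan, L. Trevisan. Multi-way spectral partitioning and higher-order Cheeger inequalities. *STOC*, 2012. arXiv:1111.1055.
- A. Luthra, L. Bryant, T. Zhu, T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026a.
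- A. Luthra, Y. Salunkhe, T. Galanti. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530, 2026b.
- P. Macgregor, H. Sun. A tighter analysis of spectral clustering, and beyond. *ICML*, 2022. arXiv:2208.01724.
- S. Oveis Gharan, L. Trevisan. Partitioning into expanders. *SODA*, 2014. arXiv:1309.3223.
- R. Peng, H. Sun, L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! *COLT*, 2015. arXiv:1411.2021.

## A Proofs

In Sections A.1–A.3 we write $\lambda=\lambda_r$ and $\mu=\lambda_{r+s+1}$. The hypothesis $\mu\le\lambda^2-\varepsilon$ gives $\lambda^2\ge\varepsilon$ and $\mu/\lambda<\lambda\le1$.

### A.1 Proof of the Amplification Bound

**Lemma A.1.** *(i) If $\Pi_V$ is the orthogonal projection onto a $d$-dimensional subspace of $L^2(P_X)$, then $\|\Pi_VH\|^2\le\sqrt d\,N_2(H)$ for every field $H$ and every weight.*

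*(ii) Let $\|G\|=1$ and $Q=G\otimes G/|G|$, with $Q=0$ where $G=0$. Then $\|Q\|=1$ and $\langle Q,TQ\rangle\ge\langle G,TG\rangle^2$.*

*Proof.* (i) For an orthonormal basis $f_1,\dots,f_d$ of the subspace,
$$\|\Pi_VH\|^2=\iint\langle H(x),H(y)\rangle\sum_jf_j(x)f_j(y)\,dP_X(x)\,dP_X(y).$$
The two factors have $L^2(P_X\otimes P_X)$ norms $N_2(H)$ and $\sqrt d$. Apply Cauchy–Schwarz.

(ii) We have $|Q|=|G|$. Let $U=G(X^{(1)})$ and $V=G(X^{(2)})$. With the convention $0/0=0$, Cauchy–Schwarz gives
$$\big(\mathbb E\langle U,V\rangle\big)^2\le\mathbb E\left[\frac{\langle U,V\rangle^2}{|U||V|}\right]\mathbb E\big[|U||V|\big]\le\langle Q,TQ\rangle. \qquad\square$$

**Lemma A.2.** *Under the hypotheses of Proposition 4.1, there are $n\ge1$ and $a=a(\varepsilon,\beta)\in(0,1]$ with the following property. If $\|H\|\le1$ and $\|\Pi H\|^2\ge\beta$, then $G=T^nH/\|T^nH\|$ is well defined, and*
$$\|T^nH\|^2\ge a,\qquad\langle G,TG\rangle^2\ge\lambda^2-\varepsilon/2 .$$
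*For $s=0$ one may take $a=\beta^4$.*

*Proof.* The moments $M_j=\langle H,T^jH\rangle$ are log-convex in $j$, because $T$ is positive semidefinite. They satisfy $M_0\le1$ and $M_j\ge\beta\lambda^j>0$. Hence
$$\langle G,TG\rangle=\frac{M_{2n+1}}{M_{2n}}\ge\Big(\frac{M_{2n}}{M_0}\Big)^{1/(2n)}\ge\lambda\beta^{1/(2n)} .$$
Take $n=\lceil2\log(1/\beta)/\varepsilon\rceil$, so that $\beta^{1/n}\ge1-\varepsilon/2$. Both claims follow with $a=\beta\varepsilon^n$.

For $s=0$, instead let $n$ be the least positive integer with $(\mu/\lambda)^{2n}\le\beta^2$. Minimality and $\lambda\ge\mu/\lambda$ give $\lambda^{2(n-1)}\ge\beta^2$. Thus $\|T^nH\|^2\ge\beta\lambda^{2n}\ge\beta^3\varepsilon\ge\beta^4$. Moreover,
$$\|(I-\Pi)G\|^2\le\frac{\mu^{2n}}{\beta\lambda^{2n}}\le\beta .$$
Therefore $\langle G,TG\rangle^2\ge\lambda^2(1-\beta)^2\ge\lambda^2-\varepsilon/2$. $\square$

**Proof of Proposition 4.1.** Take $n$ and $a$ from Lemma A.2, and set
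$$D=\frac{16}{a^2\beta}\ge256,\qquad A=D^2 .$$
For $s=0$ we have $A\le\beta^{-20}$, and enlarging $A$ preserves the statement. Let $\Pi'$ project onto $\psi_{r+1},\dots,\psi_{r+s}$. Call a field $H'$ *admissible* if $\|H'\|\le1$ and $\|\Pi H'\|^2\ge\beta$.

**The iteration.** Put $H_0=H$. Whenever $H_i$ is admissible, define
$$G_i=\frac{T^nH_i}{\|T^nH_i\|},\qquad Q_i=\frac{G_i\otimes G_i}{|G_i|},\qquad H_{i+1}=Q_i\,\mathbf 1\{|G_i|\ge\sqrt\beta\,w\}.$$
Then $\|H_{i+1}\|\le1$ and $\|Q_i-H_{i+1}\|\le\sqrt\beta$. By Lemmas A.1(ii) and A.2,
$$\mu+\varepsilon/2\le\langle Q_i,TQ_i\rangle\le\|(\Pi+\Pi')Q_i\|^2+\mu .$$
Since $\varepsilon/2\ge8\beta$, the triangle inequality yields
$$\|\Pi H_{i+1}\|^2+\|\Pi'H_{i+1}\|^2\ge(\sqrt8-1)^2\beta\ge2\beta. \tag{2}$$

**Decay of inner products.** The operator $Sg=T^n(wg)/w$ is given by a nonnegative kernel. It is symmetric with respect to $\nu$ and satisfies $S1\le2$. By Jensen's inequality, $S\otimes S$ has norm at most $4$ on $L^t(\nu\otimes\nu)$ for every $t\ge1$. Since $\kappa_{T^nH_i}=(S\otimes S)\kappa_{H_i}$, we get
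$$N_t(G_i)\le4N_t(H_i)/a .$$
The truncation gives $|\kappa_{H_{i+1}}|\le\kappa_{G_i}^2/\beta$ pointwise. Hence $N_t(H_{i+1})\le D\,N_{2t}(H_i)^2$. If $H_0,\dots,H_{i-1}$ are admissible, induction gives
$$D\,N_t(H_i)\le\big(D\,N_{2^it}(H)\big)^{2^i}\qquad(t\ge1). \tag{3}$$

We also have $|H_{i+1}|\le|G_i|\le T^n|H_i|/\sqrt a$. Thus $|H_i|\le8(2/\sqrt a)^iw$, and so $|\kappa_{H_i}|\le D^{i+1}$. For $q\in(2^i,2^{i+1}]$, apply (3) with $t=q/2^i\in(1,2]$. Since $i+1\le q$,
$$N_2(H_i)^2\le D^{(i+1)(2-t)}N_t(H_i)^t\le D^{i+1}\big(DN_q(H)\big)^q\le\big(AN_q(H)\big)^q. \tag{4}$$

**Closing the induction.** Let $J\ge0$ be the integer with $p\in(2^J,2^{J+1}]$. Suppose that $H_0,\dots,H_i$ are admissible and $i<J$. Then $q=\min\{p,2^{i+2}\}$ is even and lies in both $[4,p]$ and $(2^{i+1},2^{i+2}]$. Lemma A.1(i), inequality (4), and the assumption on $s$ give
$$\|\Pi'H_{i+1}\|^4\le s\,N_2(H_{i+1})^2\le s\,(AN_q(H))^q\le\beta^2 .$$
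By (2), $H_{i+1}$ is admissible. It follows that $H_J$ is admissible, and
$$\beta^2\le\|\Pi H_J\|^4\le(r+1)N_2(H_J)^2\le(r+1)(AN_p(H))^p. \qquad\square$$

### A.2 Proof of the Square Law

**Proof of Theorem 3.1.** Put $\beta=\min\{b,\varepsilon/16\}$, take $A$ from Proposition 4.1, and let $c=\beta^2/A^2$. For $s=0$ this allows $c=\beta^{42}$. We may assume $p\le ck$, since otherwise the first claim is trivial.

Take $w=1$ and $H=(\eta_1,\dots,\eta_k)/\sqrt k$. Then $|H|\le1$ and $\|\Pi H\|^2=\frac1k\sum_tB_r^{(t)}\ge\beta$. If $(X',Y')$ is an independent copy of $(X,Y)$, then
$$\kappa_H(X,X')=\mathbb E\Big[\frac1k\sum_tY_tY'_t\ \Big|\ X,X'\Big].$$
The products $Y_tY_t'$ are $p$-wise independent uniform signs. For even $q\le p$, the $q$-th moment of their sum equals that for independent signs, which is at most $(q-1)!!\,k^{q/2}\le(qk)^{q/2}$. Jensen's inequality gives
$$N_q(H)\le\sqrt{q/k}.$$

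The function $q\mapsto(A^2q/k)^{q/2}$ decreases for $0<q\le k/(eA^2)$, and $p\le ck\le k/(eA^2)$. Hence, for even $q\in[4,p]$,
$$s\,(AN_q(H))^q\le(ck)^2(4A^2/k)^2=16\beta^4\le\beta^2 .$$
Proposition 4.1 now gives
$$r+1\ge\beta^2\Big(\frac k{A^2p}\Big)^{p/2}\ge\Big(\frac{ck}p\Big)^{p/2}.$$

For independent tasks, take $p=2\lfloor ck/(2e)\rfloor$. If $p=0$ there is nothing to prove. Otherwise $ck/p\ge e$, so $r+1\ge e^{p/2}$. $\square$

### A.3 Proof of Collapse onto Hidden Classes

**Proof of Theorem 3.3.** Here $s=0$. Put $\alpha=\delta/5$. Call a count *polynomial* if it is at most $(r+1)^{K'}$ with $K'\le(2/(\varepsilon\delta))^{O(1)}$.

We first show that every field $G$ with $\Pi G=G$ and $\|G\|=1$ lies within $4\alpha$ of a field taking polynomially many values. We quantize its direction and its length separately.

**Quantizing the direction.** Let $\beta=\min\{\varepsilon/16,\alpha^4/4\}$, and take $n$ and $A=\beta^{-20}$ from Proposition 4.1. Define
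$$h=\sum_{j\ge0}2^{-j}T^{nj}(1+|G|),\qquad w=h/\|h\| .$$
Then $w>0$, $T^nw\le2w$, and $\|h\|\le4$. The field $g=G/w$ therefore satisfies $|g|\le4$ and $\|g\|_{L^2(\nu)}=1$. Let $p$ be the least positive even integer with $2^p\ge4(r+1)/\beta^2$, and set
$$\tau=\frac1{2A},\qquad\xi=(\tau/64)^p,\qquad M=\lceil1/\xi\rceil .$$
The number $M$ is polynomial.

Given a finite partition $\mathcal A$ of $\mathcal X$, let $u=g-\mathbb E_\nu[g\mid\mathcal A]$ and $H=wu$. Then $|u|\le8$ and $\|H\|\le1$. Suppose that $\|u\|_{L^2(\nu)}>\alpha$. Then
$$\|\Pi H\|\ge\langle H,G\rangle=\|u\|_{L^2(\nu)}^2>\alpha^2\ge2\sqrt\beta .$$
Define
$$E=\big\{x:\ \nu\{y:|\langle u(x),u(y)\rangle|\ge\tau\}\ge\xi\big\}.$$
For $H'=H\mathbf 1_{E^c}$, the function $|\kappa_{H'}|$ is at most $64$, and it reaches $\tau$ only on a set of $\nu\otimes\nu$ measure at most $\xi$. Thus $N_p(H')^p\le\tau^p+64^p\xi=2\tau^p$, and
$$(r+1)(AN_p(H'))^p\le2(r+1)2^{-p}<\beta^2 .$$
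Proposition 4.1 forces $\|\Pi H'\|<\sqrt\beta$. Hence $\|H\mathbf 1_E\|\ge\sqrt\beta$, which implies $\nu(E)\ge\beta/64$.

Draw $y_1,\dots,y_M$ independently from $\nu$, and call $x$ *covered* if $|\langle u(x),u(y_j)\rangle|\ge\tau$ for some $j$. Each point of $E$ is covered with probability at least $1-1/e\ge1/2$. We can therefore fix a draw that covers $\nu$-measure at least $\beta/128$.

On covered points set $\Phi(x)=\pm u(y_j)$, using the first such $j$ and the sign that makes $\langle u(x),\Phi(x)\rangle$ positive. Set $\Phi=0$ elsewhere. Then $\Phi$ has at most $2M+1$ values, $|\Phi|\le8$, and $\int\langle u,\Phi\rangle\,d\nu\ge\tau\beta/128$.

Let $\mathcal A'$ refine $\mathcal A$ by the level sets of $\Phi$. Cauchy–Schwarz gives
$$\big\|\mathbb E_\nu[u\mid\mathcal A']\big\|_{L^2(\nu)}\ge\tau\beta/1024 .$$
Passing to $\mathcal A'$ thus lowers $\|u\|_{L^2(\nu)}^2$ by at least $(\tau\beta/1024)^2$. Starting from the trivial partition, we reach $\|u\|_{L^2(\nu)}\le\alpha$ after at most $(1024/(\tau\beta))^2$ refinements.

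The final field $v=\mathbb E_\nu[g\mid\mathcal A]$ has polynomially many values, and $\|G-wv\|\le\alpha$. Let $\hat v=v/|v|$, with a fixed unit vector where $v=0$. Pointwise,
$$\big|G-|G|\hat v\big|\le|G-wv|+\big|w|v|-|G|\big|\le2|G-wv| .$$
Therefore
$$\big\|G-|G|\hat v\big\|\le2\alpha. \tag{5}$$

**Quantizing the length.** Let $m$ be the least positive integer with $(\mu/\lambda)^m\le\alpha^4/3$. As in Lemma A.2, minimality gives $\lambda^m\ge\varepsilon\alpha^4/3$. Put $t=\lambda^m\alpha^4/3$ and $L=2/t$, so that $\mu^m\le t$. For $\theta\in[0,L)$, divide $\{G\ne0\}$ into the shells
$$D_j=\{x:\ jL\le\log|G(x)|-\theta<(j+1)L\},\qquad j\in\mathbb Z .$$

Let $(X,\tilde X)$ be a stationary pair with transition operator $T^m$. For uniform $\theta$, two positive lengths $y,z$ fall in different shells with probability at most $|\log(y/z)|/L$. Also $yz|\log(y/z)|\le y^2+z^2$. We can therefore fix $\theta$ such that
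$$\mathbb E\big[|G(X)||G(\tilde X)|\,\mathbf 1\{X,\tilde X\text{ lie in different shells}\}\big]\le2/L=t. \tag{6}$$

Call $D_j$ *heavy* if $\int_{D_j}(1+|F|^2)\,dP_X\ge t$, and *light* otherwise. There are at most $(r+1)/t$ heavy shells. On a light shell, Cauchy–Schwarz gives $\|\Pi(G\mathbf 1_{D_j})\|^2\le t\|G\mathbf 1_{D_j}\|^2$, and so
$$\langle G\mathbf 1_{D_j},T^m(G\mathbf 1_{D_j})\rangle\le(t+\mu^m)\|G\mathbf 1_{D_j}\|^2 .$$

Let $G_0$ equal $G$ on the light shells and zero elsewhere. Summing the last inequality and bounding the cross terms by (6) gives
$$\langle G_0,T^mG_0\rangle\le3t=\lambda^m\alpha^4 .$$
On the other hand,
$$\langle G_0,T^mG_0\rangle\ge\lambda^m\|\Pi G_0\|^2\ge\lambda^m\langle G_0,G\rangle^2=\lambda^m\|G_0\|^4 .$$
Hence $\|G_0\|\le\alpha$.

On heavy shells, define $\rho$ by rounding $|G|$ down to an integer power of $e^\alpha$. Set $\rho=0$ elsewhere. Then $\big\||G|-\rho\big\|\le2\alpha$, and $\rho$ has at most $1+(r+1)(L/\alpha+2)/t$ values. Together with (5), this gives $\|G-\rho\hat v\|\le4\alpha$, where $\rho\hat v$ has polynomially many values.

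**One label for all directions.** Let $N_*$ be the resulting bound on the number of values, which does not depend on $G$. For a partition $\mathcal A$ with at most $N_*$ cells, write $\Sigma_{\mathcal A}=\mathbb E[\operatorname{Cov}(F\mid\mathcal A)]$.

Given $W\succeq0$ with trace one, apply the preceding construction to $G=W^{1/2}F$. Conditional expectation is the best approximation that is constant on cells, so some $\mathcal A$ satisfies $\operatorname{Tr}(W\Sigma_{\mathcal A})\le16\alpha^2$.

The set of such $W$ is compact and convex, and $16\alpha^2<\delta^2$. By the minimax theorem, some convex combination satisfies $\sum_i\pi_i\Sigma_{\mathcal A_i}\preceq\delta^2I_r$. By Carathéodory's theorem, it needs at most $(r+1)^2$ terms. Draw $i$ with probability $\pi_i$, independently of everything else, and let $Z$ record $i$ and the cell of $\mathcal A_i$ containing $X$. This label has at most $(r+1)^2N_*$ values and satisfies (1).

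Finally, let $f=\langle z,F\rangle$ with $|z|=1$. Then
$$\mathbb E[Yf]=\mathbb E\big[Y\,\mathbb E[f\mid Z]\big]+\mathbb E\big[Y(f-\mathbb E[f\mid Z])\big]\le\sqrt{\mathbb E\big[\mathbb E[Y\mid Z]^2\big]}+\delta .$$
The supremum of the left side over $z$ is $\sqrt{B_r}$. $\square$

### A.4 Proofs of the Remaining Statements

**Proof of Proposition 5.1.** (a) The eigenfunctions are the monomials $\prod_{t\in S}x_t$, with eigenvalues $\lambda^{|S|}$, and $\eta_t(x)=\sqrt\lambda\,x_t$. This gives the displayed values, with $F(X)=X$. Suppose that $Z$ has $M$ values and satisfies (1). Pinsker's inequality and the independence of the coordinates give
$$(1-\delta^2)r\le\sum_t\mathbb E\big[\mathbb E[X_t\mid Z]^2\big]\le2\sum_tI(X_t;Z)\le2I(X;Z)\le2\log M .$$

(b) A mean-zero function on $\Omega$, extended by zero at the erasure symbol, has eigenvalue $\lambda$. The centered indicator of erasure has eigenvalue zero. These functions span all mean-zero functions. Each posterior score is of the first kind and has squared norm $\lambda$.

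(c) The posterior vector $\pi(x)\in\mathbb R^N$ of $C$ is uniform on the set $x$. Define $(R\phi)(x)=\langle\phi,\pi(x)\rangle$, so that $T=RR^*$. The singleton views give $\|R\phi\|^2\ge\frac12\mathbb E\phi(C)^2$. Thus $T$ has exactly $N-1$ nonzero eigenvalues on mean-zero functions, all at least $1/2$. Their eigenspace is spanned by the centered coordinates of $\pi$.

Now (1) implies $\mathbb E|\pi(X)-c_Z|^2\le\delta^2$, where $c_Z=\mathbb E[\pi(X)\mid Z]$ is a probability vector. Conditionally on $X$ having $d$ elements, the squared error is at most $4\delta^2$ with probability at least $1/2$.

Let $S_z=\{i:(c_z)_i\ge1/(2d)\}$, a set with at most $2d$ elements. Each element of $X\setminus S_Z$ contributes at least $1/(4d^2)$ to the squared error. On the event above there are therefore at most $16\delta^2d^2\le d/2$ such elements, so $X$ meets $S_Z$ in at least $d/2$ points. A uniform $d$-element set does this for a fixed $S_z$ with probability $O_d(N^{-d/2})$. A union bound over $z$ completes the proof. $\square$

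**Proof of Corollary 3.2.** Independent tasks are orthonormal, so Bessel's inequality gives
$$bk\le\sum_{j\le r}\sum_t\mathbb E[Y_t\psi_j(X)]^2\le r .$$
If $\mu\ge\lambda^2$, Proposition 5.1(a) gives $R(k)\le k$. If $\mu<\lambda^2$, Theorem 3.1 with $s=0$ and $\varepsilon=\lambda^2-\mu$ gives $R(k)\ge e^{\Omega(k)}$, while Proposition 5.1(b) gives $R(k)<2^k$. $\square$

**Proof of Remark 3.4.** The only properties of $T$ used in Sections A.1–A.3 are that it is a self-adjoint, positive semidefinite Markov operator with the stated eigenbasis. We may therefore replace it by any power $T^j$, which leaves $F$ and all recoverability values unchanged.

If $\lambda_r=1$, take $j$ with $\lambda_{r+1}^j\le1/2$. Otherwise the hypothesis gives $1/2\le\lambda_r<1$, and Bernoulli's inequality gives $\lambda_{r+1}\le\lambda_r^{2+\gamma}$. Choose $j$ with $\lambda_r^j\in[1/4,1/2]$. Then
$$\lambda_r^{2j}-\lambda_{r+1}^j\ge\tfrac1{16}(1-2^{-\gamma})\ge\gamma/32. \qquad\square$$
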